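# Plastria versus star subdifferentials in quasiconvex programming: a sharp mixed-volume bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous coercive quasiconvex function on $\mathbb R^n$, $n\ge2$, is minimized over the translates of a compact convex set. We ask for how many translates the optimality condition with the Plastria subdifferential holds. Among those whose optimal value lies in a given interval above the minimum, they occupy a volume at least equal to a difference of two mixed volumes. For a typical function, in the sense of Baire, equality holds for all constraint sets at once. This remains true under any prescribed modulus of continuity weaker than the Lipschitz one. Consequently, for a typical objective, linear inequality constraints and almost every right-hand side, Plastria multipliers exist exactly when some solution has at most one active constraint. If all local minimizers are global, a change of scale confines the failure of the condition to a set of Hausdorff dimension at most $n-1$, and this bound is optimal.

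*Key words:* Optimality conditions; Plastria subdifferential; Star subdifferentials; Mixed volumes; Baire category

## 1 Introduction

Optimality conditions for quasiconvex programs use two kinds of subdifferentials. Those of Plastria [13] and Gutiérrez [6] bound the values of the objective from below; see also [10, 12]. The star and adjusted subdifferentials [1, 2, 12] are normal cones to sublevel sets and carry no information on values. Linh and Penot [9] proved multiplier rules of the first kind. Their necessary conditions assume that the objective is a Plastria or Gutiérrez function at the solution. Khanh, Quyen and Yao [8] removed this assumption by passing to the second kind, and gave examples in which their rules apply while the Plastria subdifferential is empty. For later rules with other subdifferentials, see [16] and its references.

In those examples of [8], the objective is discontinuous at the solution. For Lipschitz quasiconvex functions, on the other hand, Plastria subgradients always exist [13]. This leaves a natural question. *For a continuous objective, how large is the set of problems to which the star rule applies but the Plastria rule does not?*

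One might expect this set to be negligible. Quasiconvex functions are differentiable almost everywhere [3], and for smooth or convex data, optimality conditions are known to behave well under almost all perturbations [4, 15]. We show that it is not negligible, and we compute its largest possible volume.

Let $f$ be continuous, coercive and quasiconvex on $\mathbb R^n$, with sublevel sets $K_r$, and suppose that its local minimizers are global. We minimize $f$ over $C+z$, where $C$ is compact and convex. For $\min f<a<b$, the star rule holds for every $z$ with optimal value in $[a,b]$. These $z$ fill the volume

$$\sum_{j=1}^n\binom nj\Big(V\big(K_b[j],-C[n-j]\big)-V\big(K_a[j],-C[n-j]\big)\Big),\tag{1}$$

where $V$ is the mixed volume. Our main result is that **the Plastria rule always accounts for at least the term $j=1$, and typically for exactly that term.** Thus the star subdifferential typically gains precisely the terms $j\ge2$. The equality is also typical among functions with a prescribed non-Lipschitz modulus of continuity, such as $s^{\alpha}$ with $\alpha<1$ or $s\log(e/s)$. The lower bound, with convex hulls of the sublevel sets, does not need quasiconvexity.

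We know of no earlier result measuring the set on which the Plastria rule holds. The tools are classical: the rising sun lemma, the coarea formula, and approximation by polytopes in category arguments [5]. Mixed volumes of level sets were used for other purposes in [11]. Changes of scale of Plastria functions appear in [8, Proposition 2.1], and the related problem of convexifying a function by a change of scale is treated in [7].

Section 2 collects notation and auxiliary facts. Section 3 proves the volume formula for set-constrained problems. Section 4 treats linear inequality constraints, and Section 5 treats changes of scale.

## 2 Preliminaries

Throughout, $n\ge2$, $B$ is the closed unit ball of $\mathbb R^n$ and $\mathbb S$ is the unit sphere. The family $\mathcal K$ of nonempty compact convex sets carries the Hausdorff metric. For a nonempty compact set $K$ and $u\in\mathbb S$, put
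$$h_K(u)=\max_{x\in K}\langle u,x\rangle,\qquad F(K,u)=\{x\in K:\langle u,x\rangle=h_K(u)\}.$$
We write $N(C,x)$ for the normal cone, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

We use the following facts about the surface area measure $S_D$ of $D\in\mathcal K$ [14, Sections 4.2 and 5.1].

- If $\operatorname{int}D\ne\emptyset$, then $S_D$ is the image of $\mathcal H^{n-1}|_{\partial D}$ under the outer normal map. The map $D\mapsto S_D$ is weakly continuous on $\mathcal K$, and $S_{\{0\}}=0$.
- (Steiner) $S_{D+\varepsilon B}=S_D+\sum_{j=1}^{n-1}\varepsilon^j\sigma_j(D)$, where the $\sigma_j(D)$ are nonnegative measures whose masses are bounded when $D$ stays in a bounded set.
- (Minkowski) For $K\in\mathcal K$, $\operatorname{vol}(K+D)=\sum_j\binom njV(K[j],D[n-j])$, each term is monotone in $K$, and $nV(K,D[n-1])=\int h_K\,dS_D$.

All objectives $f:\mathbb R^n\to\mathbb R$ are continuous and coercive, that is, $f(x)\to+\infty$ as $|x|\to\infty$. We put $K_r=K_r(f)=\{f\le r\}$ and $h_r=h_{K_r}$. The Plastria subdifferential and the star subdifferential are
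$$\partial^<f(\bar x)=\{x^*: f(y)-f(\bar x)\ge\langle x^*,y-\bar x\rangle\ \text{ whenever } f(y)<f(\bar x)\},$$
$$\partial^\circledast f(\bar x)=\{x^*: \langle x^*,y-\bar x\rangle\le0\ \text{ whenever } f(y)<f(\bar x)\}.$$
A quasiconvex $f$ is a *Plastria function* at $\bar x$ if $\mathbb R_+\partial^<f(\bar x)=\partial^\circledast f(\bar x)$. We often assume:

**(L)** Every local minimizer of $f$ is a global minimizer.

Under (L), $K_r=\operatorname{cl}\{f<r\}$ for $r>\min f$, and $r\mapsto K_r$ is continuous on $[\min f,\infty)$. Away from the minimizers, the Gutiérrez subdifferential then equals $\partial^<f$, and the adjusted and both star subdifferentials coincide. So it suffices to compare $\partial^<$ with $\partial^\circledast$. Also, $h_r(u)$ is strictly increasing in $r$, since $K_\rho\subset\operatorname{int}K_r$ for $\rho<r$.

Let $\mathcal Q$ be the space of continuous coercive quasiconvex functions, with locally uniform convergence. A continuous quasiconvex $f$ is coercive if and only if for each integer $j$ there is $R$ with $\min_{|x|=R}f>\max\{j,f(0)\}$. Hence $\mathcal Q$ is a $G_\delta$ subset of $C(\mathbb R^n)$, and so it is completely metrizable.

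Let $\omega:[0,1]\to\mathbb R_+$ be continuous and strictly increasing, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. Define the closed subspace
$$\mathcal Q_\omega=\{f\in\mathcal Q:|f(x)-f(y)|\le\omega(|x-y|)\text{ whenever }|x-y|\le1\}.$$
A property is *typical* in one of these spaces if it holds on a residual subset.

For $C\in\mathcal K$ and $z\in\mathbb R^n$, consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in C+z.\tag{2}$$
Its optimal value $v(z)$ satisfies $\{v\le r\}=K_r+D$, where always $D=-C$. The *star rule* and the *Plastria rule* at $\bar x\in C+z$ are, respectively,
$$\partial^\circledast f(\bar x)\cap(-N(C+z,\bar x))\ne\{0\},\tag{3}$$
$$\partial^<f(\bar x)\cap(-N(C+z,\bar x))\ne\emptyset.\tag{4}$$
If $f\in\mathcal Q$ satisfies (L) and $v(z)>\min f$, then (3) holds at every solution, by separating $\{f<v(z)\}$ from $C+z$ [8, Theorem 3.1]. Relation (4) implies directly that $\bar x$ is a solution.

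Let $G(f,C)$ be the set of $z$ for which (4) holds at some $\bar x\in C+z$. Let $G_m(f,C)$ be the subset for which the intersection in (4) contains an element of norm at most $m$. The intersections of these sets with $\{a\le v\le b\}$ are denoted by $G(f,C;a,b)$ and $G_m(f,C;a,b)$. Note that $G(f,\{0\})=\operatorname{dom}\partial^<f$.

Call a level $r>\min f$ *$(u,m)$-regular* if
$$h_r(u)-h_\rho(u)\ge (r-\rho)/m\qquad\text{for all }\rho\in[\min f,r).$$

**Lemma 2.1** *Let $f$ satisfy* (L)*, let $u\in\mathbb S$ and $m>0$.*

(i) *If $r=f(\bar x)>\min f$, then $\partial^<f(\bar x)$ contains $su$ for some $s\in[0,m]$ if and only if $\bar x\in F(K_r,u)$ and $r$ is $(u,m)$-regular. One may then take $s=m$.*

(ii) *The set of values $h_r(u)$, taken over the levels $r\in(\min f,b]$ that are not $(u,m)$-regular, has Lebesgue measure at most $(b-\min f)/m$.*

**Proof.** (i) Clearly $0\notin\partial^<f(\bar x)$. For $s>0$, the relation $su\in\partial^<f(\bar x)$ is equivalent to
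$$h_\rho(u)\le\langle u,\bar x\rangle-(r-\rho)/s\qquad\text{for all }\rho\in[\min f,r).$$
Letting $\rho\uparrow r$ shows that this forces $\langle u,\bar x\rangle=h_r(u)$. The assertion follows.

(ii) Put $\varphi(r)=h_r(u)-r/m$. A level $r$ is regular exactly when $\varphi(r)=\max_{[\min f,r]}\varphi$. The other levels in $(\min f,b)$ form an open set. On each of its components $(\alpha,\beta)$ the running maximum equals $\varphi(\alpha)$. Hence $\varphi(\beta)\le\varphi(\alpha)$, that is, $h_\beta(u)-h_\alpha(u)\le(\beta-\alpha)/m$. Sum over the components. □

**Lemma 2.2** *Let $C_k\to C$ in $\mathcal K$. Suppose that either $f_k\to f$ in $\mathcal Q$, or $f_k=f$ for all $k$.*

(i) *For $r>\min f$ and $\varepsilon>0$, eventually $K_{r-\varepsilon}(f)\subset K_r(f_k)\subset K_{r+\varepsilon}(f)$. Hence $\min f_k\to\min f$, and $K_r(f_k)\to K_r(f)$ if $f$ satisfies* (L).

(ii) *The compact sets $G_m(f_k,C_k;a,b)$ eventually lie in any given neighborhood of $G_m(f,C;a,b)$. In particular,*
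$$\limsup_k\operatorname{vol}G_m(f_k,C_k;a,b)\le\operatorname{vol}G_m(f,C;a,b).$$

**Proof.** (i) Only the first case needs proof. Take a ball containing $K_{r+\varepsilon}(f)$ in its interior, and use uniform convergence on it. For large $k$, the convex set $K_r(f_k)$ meets the ball and misses its boundary, so it lies inside the ball. Both inclusions follow.

(ii) By (i), the sets are eventually uniformly bounded. The relation $x^*\in\partial^<f(\bar x)$ is equivalent to
$$f(y)\ge f(\bar x)+\min\{0,\langle x^*,y-\bar x\rangle\}\qquad\text{for all }y.$$
This inequality and the normal cone inequality pass to the limit along convergent subsequences of $(z_k,\bar x_k,x_k^*)$. Hence all cluster points belong to $G_m(f,C;a,b)$. Constant sequences give compactness. □

The extremal behavior comes from sublevel sets that grow mainly at one vertex at a time. Take times $t_0<t_1<\cdots\to\infty$ and points $q,p_1,p_2,\dots$. Put $M_{t_0}=\{q\}$ and, for $t_{j-1}<t\le t_j$,
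$$p(t)=q+\frac{t-t_{j-1}}{t_j-t_{j-1}}(p_j-q),\qquad M_t=\operatorname{co}\big(M_{t_{j-1}}\cup\{p(t)\}\big).$$
We call $(M_t)$ a *chain*. For $\kappa>0$, the associated *chain function* $g$ is defined by
$$\min g=t_0,\qquad K_t(g)=M_t+\kappa(t-t_0)B\quad(t\ge t_0).$$
It belongs to $\mathcal Q$, is $1/\kappa$-Lipschitz, satisfies (L), and has the unique minimizer $q$. Each function $t\mapsto h_t(u)$ is piecewise affine. Moreover, for $t_{j-1}\le\rho<t\le t_j$,
$$h_t(u)-h_\rho(u)>\kappa(t-\rho)\ \Longrightarrow\ F(K_t(g),u)=\{p(t)+\kappa(t-t_0)u\}.\tag{5}$$
Indeed, the hypothesis gives $h_{M_t}(u)>h_{M_{t_{j-1}}}(u)$, so $F(M_t,u)=\{p(t)\}$.

**Lemma 2.3** *For $f\in\mathcal Q$ and $\delta>0$ there is a chain with $t_0=\min f$ and*
$$K_{t-2\delta}(f)\subset M_t\subset K_{t+\delta}(f)\qquad(t\ge t_0).$$
*The associated chain functions $g$ tend to $f$ as $(\delta,\kappa)\to(0,0)$. If $f\in\mathcal Q_\omega$, then for each fixed $\kappa$ we have $g\in\mathcal Q_\omega$ for all sufficiently small $\delta$.*

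**Proof.** Let $q$ minimize $f$ and put $r_i=t_0+i\delta$. For $i\ge1$ choose a polytope $Q_i$ with $K_{r_{i-1}}\subset Q_i\subset K_{r_i}$. During $[r_{i-1},r_i]$, add the vertices of $Q_i$ one at a time. This gives the chain. The inclusions yield
$$g(x)\le f(x)+2\delta,\qquad g(x)+\delta\ge\min\{f(y):|y-x|\le\kappa(g(x)-t_0)\},$$
and so $g\to f$ locally uniformly.

Now let $f\in\mathcal Q_\omega$. We need $K_t(g)+sB\subset K_{t+\omega(s)}(g)$ for $0<s\le1$. With $s'=\max\{0,s-\kappa\omega(s)\}$, it suffices to have $M_t+s'B\subset M_{t+\omega(s)}$. This is trivial if $s'=0$, which is the case for all $s$ below some $s_0\in(0,1)$. On $[s_0,1]$ the continuous function $\omega(s)-\omega(s')$ has a positive minimum. If $3\delta$ does not exceed this minimum, then
$$M_t+s'B\subset K_{t+\delta+\omega(s')}(f)\subset M_{t+3\delta+\omega(s')}\subset M_{t+\omega(s)}.\qquad\square$$

## 3 The Plastria rule for set-constrained problems

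For $\min f<a<b$, put
$$\Lambda(f,C;a,b)=\int_{\mathbb S}(h_b-h_a)\,dS_D=n\Big(V(\operatorname{co}K_b,D[n-1])-V(\operatorname{co}K_a,D[n-1])\Big).$$
For quasiconvex $f$ this is the term $j=1$ of (1).

**Theorem 3.1** *Let $f$ be continuous and coercive, and assume that $f$ either satisfies* (L) *or is quasiconvex. For all $C\in\mathcal K$, $m>0$ and $\min f<a<b$,*
$$\operatorname{vol}G_m(f,C;a,b)\ge\Lambda(f,C;a,b)-\frac{b-\min f}{m}\,S_D(\mathbb S).\tag{6}$$
*In particular, $\operatorname{vol}G(f,C;a,b)\ge\Lambda(f,C;a,b)$.*

**Proof.** Suppose first that (L) holds and that $D$ is an $n$-dimensional polytope, with facets $F_i$ and outer unit normals $u_i$. Let $X_i$ be the union of the sets $F(K_r,u_i)$ over the $(u_i,m)$-regular levels $r\in[a,b]$. This set is compact. Put
$$W_i=X_i+\operatorname{ri}F_i.$$

Let $z=x+y$ with $x\in F(K_r,u_i)\subset X_i$ and $y\in\operatorname{ri}F_i$. Then $f(x)=r$, since $h_r(u_i)$ is strictly increasing in $r$. The point $x$ lies in the relative interior of the facet $z-F_i$ of $C+z$, whose outer normal is $-u_i$. By Lemma 2.1(i),
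$$mu_i\in\partial^<f(x)\cap(-N(C+z,x)).$$
Thus $v(z)=r$ and $W_i\subset G_m(f,C;a,b)$.

The sets $W_i$ are disjoint. Indeed, let $z\in W_i\cap W_j$, with corresponding points $x_i,x_j$. Both lie on the level $r=v(z)$, so
$$\langle u_i,x_j\rangle\le h_r(u_i)=\langle u_i,x_i\rangle=\min_{C+z}\langle u_i,\cdot\rangle.$$
Hence $x_j\in z-F_i$. As $x_j\in z-\operatorname{ri}F_j$, we get $i=j$.

For each regular $r\in[a,b]$, the section of $W_i$ by the hyperplane $\langle u_i,\cdot\rangle=h_r(u_i)+h_D(u_i)$ contains a translate of $\operatorname{ri}F_i$. Fubini's theorem and Lemma 2.1(ii) give
$$\operatorname{vol}W_i\ge\mathcal H^{n-1}(F_i)\Big(h_b(u_i)-h_a(u_i)-\frac{b-\min f}{m}\Big).$$
Summing over $i$ proves (6) for polytopes. For general $C$, approximate by polytopes and use Lemma 2.2(ii) and the weak continuity of $S_D$.

Finally, let $f\in\mathcal Q$ be arbitrary. Take chain functions $g_k\to f$ with $\min g_k=\min f$, and let $0<\varepsilon<a-\min f$. Eventually $K_{a-\varepsilon}(g_k)\subset K_a(f)$ and $K_b(f)\subset K_{b+\varepsilon}(g_k)$. Apply (6) to $g_k$ on $[a-\varepsilon,b+\varepsilon]$, use Lemma 2.2(ii), and let $\varepsilon\downarrow0$. □

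**Example 3.2** Let $f(x_1,x_2)=(\sqrt{|x_1|}+\sqrt{|x_2|})^2$ and $C=\rho B$. Then $f$ satisfies (L) but is not quasiconvex. The set $\operatorname{co}K_r$ is a square of perimeter $4\sqrt2\,r$, so $\Lambda=4\sqrt2\,\rho(b-a)$. By Lemma 2.1(i), $G(f,C;a,b)$ is swept out by four quarter circles of radius $\rho$ centered at the vertices of the square. Each sweeps the area $\sqrt2\,\rho(b-a)$. Thus $\operatorname{vol}G=\Lambda$.

If $f\in\mathcal Q$ is locally Lipschitz and satisfies (L), then every level above $\min f$ is regular in every direction for some $m$. The set $G(f,C;a,b)$ then has the full volume (1). We now show that no weaker modulus of continuity improves on Theorem 3.1.

**Lemma 3.3** *Let $g$ be a chain function with $\kappa<1/m$. Let $C\in\mathcal K$ and $A_t=D+\kappa(t-t_0)B$. Then every $z\in G_m(g,C)$ with $t=v(z)>t_0$ belongs to $p(t)+\partial A_t$. For $t_0<a<b$,*
$$\operatorname{vol}G_m(g,C;a,b)\le\int_{\mathbb S}(h_b-h_a)\,dS_{A_b}.\tag{7}$$

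**Proof.** Let (4) hold at $\bar x$ with the element $su$, where $u\in\mathbb S$ and $s\le m$. The normal cone condition says that $z-\bar x\in F(D,u)$. By Lemma 2.1(i), $\bar x\in F(K_t,u)$ and $t$ is $(u,m)$-regular. As $1/m>\kappa$, (5) gives $\bar x=p(t)+\kappa(t-t_0)u$. Hence
$$z\in p(t)+F(A_t,u).$$
The body $A_t$ has a ball as a summand, so $u$ is its only outer unit normal at $z-p(t)$.

The function $v$ is $1/\kappa$-Lipschitz. Suppose it is differentiable at this $z$, and let $h'_t(u)$ be the right derivative of $h_t(u)$ in $t$. Since $\langle u,z\rangle=h_t(u)+h_D(u)$, we have
$$h_{v(z+\tau u)}(u)\ge h_t(u)+\tau\qquad(\tau>0).$$
Letting $\tau\downarrow0$ gives $h'_t(u)\langle\nabla v(z),u\rangle\ge1$. Therefore $\nabla v(z)\ne0$ and $|\nabla v(z)|^{-1}\le h'_t(u)$.

Let $E$ be the set of points of $G_m(g,C;a,b)$ where $v$ is differentiable. By Rademacher's theorem and the coarea formula,
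$$\operatorname{vol}G_m(g,C;a,b)=\int_a^b\!\int_{E\cap\{v=t\}}\frac{d\mathcal H^{n-1}}{|\nabla v|}\,dt\le\int_a^b\!\int_{\mathbb S}h'_t\,dS_{A_t}\,dt.$$
Steiner's formula gives $S_{A_t}\le S_{A_b}$ for $t\le b$. Integrating in $t$ yields (7). □

**Theorem 3.4** *Let $\mathcal X$ be $\mathcal Q$ or one of the spaces $\mathcal Q_\omega$. A typical $f\in\mathcal X$ satisfies* (L)*, has a unique minimizer, and has the property that*
$$\operatorname{vol}G(f,C;a,b)=\Lambda(f,C;a,b)\qquad\text{for all }C\in\mathcal K\text{ and all }\min f<a<b.\tag{8}$$

**Proof.** Fix rationals $a<b$ and a positive integer $m$. Let $\mathcal B$ be the set of $f\in\mathcal X$ such that $\min f<a$ and
$$\operatorname{vol}G_m(f,C;a,b)\ge\Lambda(f,C;a,b)+1/m\tag{9}$$
for some $C\in\mathcal K$ with $C\subset mB$. We claim that $\mathcal B$ is nowhere dense.

Let $\mathcal O\subset\mathcal X$ be nonempty and open. By adding a small constant, we find $f\in\mathcal O$ with $\min f\ne a$. If $\min f>a$, a neighborhood of $f$ misses $\mathcal B$. So suppose $\min f<a$, and consider the chain functions $g$ of Lemma 2.3.

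For $\kappa,\delta\le1$, all the sets $K_b(g)$ lie in one bounded set. By Lemma 3.3 and Steiner's formula, if $\kappa<\min\{1,1/m\}$ then
$$\operatorname{vol}G_m(g,C;a,b)\le\Lambda(g,C;a,b)+c\kappa\qquad\text{for all }C\subset mB.$$
Here $c$ depends only on $f$, $b$ and $m$, and not on the chain. Choosing first $\kappa$ and then $\delta$ small, we obtain $g\in\mathcal O$ with $c\kappa<1/m$.

This $g$ is not in the closure of $\mathcal B$. Otherwise there are $f_k\to g$ satisfying (9) with sets $C_k\subset mB$, and we may assume $C_k\to C$. Since $g$ satisfies (L), Lemma 2.2(i) gives $\Lambda(f_k,C_k;a,b)\to\Lambda(g,C;a,b)$. By Lemma 2.2(ii), $(g,C)$ satisfies (9), a contradiction. The claim is proved.

Let $f$ lie outside all these countably many sets $\mathcal B$. Letting $m\to\infty$, we get
$$\operatorname{vol}G(f,C;a,b)\le\Lambda(f,C;a,b)\tag{10}$$
for all $C\in\mathcal K$ and all rationals $a<b$ with $a>\min f$. For $C=\{0\}$, this says that $\partial^<f$ is empty almost everywhere outside $\operatorname{argmin}f$.

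Suppose that (L) fails. Then for some $r>\min f$, the closed set $\operatorname{cl}\{f<r\}$ is a proper subset of the convex body $K_r$, so their difference has positive volume. For $x$ in this difference, strict separation gives $u\in\mathbb S$ and $\varepsilon>0$ with $\langle u,y-x\rangle\le-\varepsilon$ whenever $f(y)<r$. Then $\varepsilon^{-1}(r-\min f)u\in\partial^<f(x)$, a contradiction. So (L) holds.

It follows that $\Lambda$ is continuous in $(a,b)$, and (10) extends to real $a,b$ by monotonicity. Together with Theorem 3.1, this gives (8).

Finally, by Lemma 2.2(i), every chain function has a neighborhood on which $\operatorname{diam}\operatorname{argmin}f<1/m$. Chain functions are dense in $\mathcal X$, so a typical $f$ has a unique minimizer. □

Subtracting (8) from (1) answers the question of the Introduction.

**Corollary 3.5** *Let $f\in\mathcal Q$ satisfy* (L)*, let $C\in\mathcal K$ and $\min f<a<b$. The translations with $a\le v(z)\le b$ for which the star rule holds but the Plastria rule fails have volume at most*
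$$\sum_{j=2}^n\binom nj\Big(V\big(K_b[j],-C[n-j]\big)-V\big(K_a[j],-C[n-j]\big)\Big).$$
*For a typical $f$ in $\mathcal Q$ or in $\mathcal Q_\omega$, equality always holds, and this volume is at least $\operatorname{vol}(K_b\setminus K_a)>0$.* □

**Example 3.6** In the plane, for a typical $f$, the area of failure equals the area of $K_b\setminus K_a$, whatever the constraint set is. If $C$ is a disc of radius $\rho$, the area on which the Plastria rule holds is $\rho$ times the difference of the perimeters of $K_b$ and $K_a$.

For $C=\{0\}$, Theorem 3.4 says that the domain of $\partial^<f$ is typically a null set. In $\mathcal Q$ it is much smaller still.

**Theorem 3.7** *Every $f\in\mathcal Q$ satisfies $\dim\operatorname{dom}\partial^<f\ge1$. For a typical $f\in\mathcal Q$, equality holds.*

**Proof.** If (L) fails, the domain has positive volume, as shown in the proof of Theorem 3.4. If (L) holds, Lemma 2.1 shows that its projection onto any line contains almost all of a half-line. This proves the inequality.

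Let $\mathcal U_m$ be the set of $f\in\mathcal Q$ for which $G_m(f,\{0\};-m,m)$ is covered by finitely many open balls $B_i$ with $\sum_i(\operatorname{diam}B_i)^{1+1/m}<1/m$. It is open by Lemma 2.2(ii).

For a chain function with $\kappa<1/m$, Lemma 3.3 places this set within distance $\kappa|m-t_0|$ of finitely many segments $[q,p_j]$. These segments admit a cover of the required kind, and they do not depend on $\kappa$. Choosing first the chain and then $\kappa$ in Lemma 2.3, we see that $\mathcal U_m$ is dense.

The sets $G_m(f,\{0\};-m,m)$ increase to $\operatorname{dom}\partial^<f$. Hence for $f\in\bigcap_m\mathcal U_m$, the domain is $\mathcal H^s$-null for every $s>1$. □

## 4 The Plastria rule for the mathematical programming problem

Let $A$ be a matrix with nonzero rows $A_1,\dots,A_\ell\in\mathbb R^n$. For $c\in\mathbb R^\ell$, consider the problem
$$\text{minimize } f(x)\quad\text{subject to } \langle A_i,x\rangle\le c_i,\quad i=1,\dots,\ell.\tag{11}$$
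The Gutiérrez subdifferential of the $i$th constraint function is $[1,\infty)A_i$. So the multiplier rule of [9, Theorem 10], at a feasible point $\bar x$, becomes
$$0\in\partial^<f(\bar x)+\sum_{i=1}^\ell\lambda_iA_i,\qquad\lambda_i\ge0,\qquad\lambda_i(\langle A_i,\bar x\rangle-c_i)=0.\tag{12}$$
This is (4) for the feasible polyhedron.

Let $R$ be the set of $c$ for which (12) holds at some feasible point. Let $R_1$ be the set of $c$ for which (11) has a solution with at most one active constraint. Both are projections of Borel sets, hence universally measurable.

**Theorem 4.1**

(i) *If $f\in\mathcal Q$ satisfies* (L)*, then $R_1\setminus R$ is a null set for every $A$.*

(ii) *For a typical $f$ in $\mathcal Q$ or in $\mathcal Q_\omega$, the sets $R$ and $R_1$ coincide up to a null set for every $A$.*

**Proof.** (i) Let $\bar x$ be a solution with at most one active constraint, and put $r=f(\bar x)$. If $r=\min f$, then (12) holds with $\lambda=0$. Otherwise, by (L), exactly one constraint is active, say the $i$th. Put $u=-A_i/|A_i|$.

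We claim that $\bar x\in F(K_r,u)$. If not, (L) gives $y$ with $f(y)<r$ and $\langle u,y-\bar x\rangle>0$. The set $\{f<r\}$ is open and convex, with $\bar x$ in its closure, so it contains $(\bar x,y]$. The points of this segment near $\bar x$ are feasible, a contradiction.

Thus $h_r(u)=-c_i/|A_i|$. By Lemma 2.1(ii), for $c_i$ outside a null set, the level $r$ is $(u,m)$-regular for some $m$. Then $mu\in\partial^<f(\bar x)$, and (12) holds with $\lambda_i=m/|A_i|$ and the other multipliers zero.

(ii) Let $f$ have the properties in Theorem 3.4, and let $x_0$ be its minimizer. First let $C$ be an $n$-dimensional polytope. The sets $W_i$ from the proof of Theorem 3.1, taken over all $i$ and all integers $m$, fill a subset of $G(f,C;a,b)$ of volume at least $\Lambda$. By (8) they fill it up to a null set. Hence:

(∗) For almost every $z\in G(f,C)$, either $x_0\in C+z$, or (2) has a solution in the relative interior of a facet of $C+z$.

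For almost every $c^0$, the rows active at any point of $C^0=\{x:Ax\le c^0\}$ are linearly independent. Fix such a $c^0$ with $C^0\ne\emptyset$. Then $C^0$ has interior points, and exactly one constraint is active at each relative interior point of a facet. The right-hand side $c^0+Az$ gives the feasible set $C^0+z$.

When $z$ stays in a bounded set, so do all the solutions, by coercivity. We may therefore intersect $C^0$ with a large cube without changing the solutions or the feasible set near them. Put
$$X=R\setminus\big(R_1\cup\{c:c\ge Ax_0\}\big).$$
By (∗), $c^0+Az\notin X$ for almost every $z$. This is also true, trivially, if $C^0=\emptyset$. By Fubini's theorem,
$$\int_{\mathbb R^n}\int_{\mathbb R^\ell}1_X(c^0+Az)\,dc^0\,dz=0.$$
The inner integral is the measure of $X$, so $X$ is null. Finally, $c\in R_1$ whenever $c_i>\langle A_i,x_0\rangle$ for all $i$. Hence $R\setminus R_1$ is null, and (i) completes the proof. □

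Thus, for a typical objective, Plastria multipliers are almost never available when two or more constraints are active at every solution, even if the active rows are linearly independent. The star rule remains valid for these problems whenever the optimal value exceeds $\min f$.

## 5 Changes of scale

Let $\theta$ be an increasing homeomorphism of $\mathbb R$. Replacing $f$ by $\theta\circ f$ changes neither the solutions nor the star subdifferentials, but it does change the Plastria subdifferential. We determine how much of the failure found above can be removed in this way.

**Theorem 5.1** *Let $f\in\mathcal Q$ satisfy* (L)*. There is an increasing homeomorphism $\theta$ of $\mathbb R$ such that $\theta\circ f$ is a Plastria function outside a set of dimension at most $n-1$, and*
$$\dim\big(\mathbb R^n\setminus G(\theta\circ f,C)\big)\le n-1\qquad\text{for every }C\in\mathcal K.$$

**Proof.** For $\min f\le\rho\le r$, put
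$$\gamma(\rho,r)=\min_{\mathbb S}(h_r-h_\rho),\qquad\Gamma(\rho,r)=\max_{\mathbb S}(h_r-h_\rho).$$
These functions are continuous, and they are positive exactly when $\rho<r$.

Enumerate the nondegenerate compact intervals $I_k\subset(\min f,\infty)$ with rational endpoints. By the usual dyadic construction, choose a Cantor set $E_k\subset I_k$ which, for each $j\ge1$, is covered by $2^j$ open intervals $(\alpha,\beta)\subset I_k$ with $\Gamma(\alpha,\beta)\le2^{-j^2}$. Let $U_k$ be the union of these intervals for $j=k$. Let $\mu_k$ be a nonatomic probability measure on $E_k$. For $r>\min f$, put
$$c_k(r)=\sup_{\min f\le\rho<r}\frac{\mu_k([\rho,r])}{\gamma(\rho,r)}.$$
This is finite if $r\notin E_k$. It is bounded outside $U_k$ by $1/\min_{t\in E_k}\gamma(t,t+d_k)$, where $d_k=\operatorname{dist}(E_k,\mathbb R\setminus U_k)>0$.

Choose $0<\varepsilon_k\le2^{-k}$ with $\varepsilon_kc_k\le2^{-k}$ outside $U_k$. Then reset $\varepsilon_k=1$ for those $I_k$ of the form $[j,j+1]$ with $j$ an integer. Only finitely many of these intervals meet any half-line $(-\infty,r]$. Define
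$$\theta(r)=\min\{0,r-\min f\}+\sum_k\varepsilon_k\,\mu_k((-\infty,r]),\qquad T=\bigcup_kE_k\ \cup\ \limsup_kU_k.$$
Then $\theta$ is an increasing homeomorphism of $\mathbb R$.

Let $r>\min f$ with $r\notin T$. Then $m=\sum_k\varepsilon_kc_k(r)$ is finite, and
$$\theta(r)-\theta(\rho)\le m\,\gamma(\rho,r)\qquad(\min f\le\rho<r).$$
So $\theta(r)$ is a $(u,m)$-regular level of $\theta\circ f$ for every $u$. If $f(x)=r$ and $u\in\mathbb S\cap\partial^\circledast f(x)$, then $x\in F(K_r,u)$, and Lemma 2.1(i) gives $mu\in\partial^<(\theta\circ f)(x)$. Hence $\theta\circ f$ is a Plastria function at $x$. By (3), $z\in G(\theta\circ f,C)$ whenever $v(z)=r$, where $v$ is still the value function for $f$. On the minimal level both conclusions are trivial.

It remains to show that $\dim v^{-1}(T)\le n-1$; the case $C=\{0\}$ then gives the first assertion. We may restrict attention to a bounded range of levels. For an interval $(\alpha,\beta)$ of generation $j$, the set $\{\alpha<v<\beta\}$ lies within distance $\varepsilon=2^{-j^2}$ of $\partial(K_\alpha+D)$. These convex surfaces are uniformly bounded, so the set is covered by $O(\varepsilon^{1-n})$ balls of radius $2\varepsilon$.

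For $s>0$, the $2^j$ intervals of one generation therefore contribute $O(2^{j-sj^2})$ to the $(n-1+s)$-dimensional Hausdorff sum. This is summable in $j$. Hence each $v^{-1}(E_k)$, and also $v^{-1}(\limsup_kU_k)$, is $\mathcal H^{n-1+s}$-null. □

The bound $n-1$ is optimal. Moreover, in the sense of category, no change of scale helps.

**Theorem 5.2** *A typical $f\in\mathcal Q$ has the following property. For every increasing homeomorphism $\theta$ of $\mathbb R$, the set where $\partial^<(\theta\circ f)$ is empty is a dense $G_\delta$ set of dimension at least $n-1$.*

**Proof.** Fix rationals $a<b$ and a positive integer $m$. Let $\mathcal V$ consist of the functions $f\in\mathcal Q$ with $\min f>a$, together with those with $\min f<a$ that have the following property. There are levels $a=\tau_0<\dots<\tau_J=b$ and points $w_1,\dots,w_J$ such that
$$\min\big\{|x-w_j|,\ h_{\tau_j}(u)-h_{\tau_{j-1}}(u)\big\}<\frac1{mJ}\tag{13}$$
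for all $j$, all $u\in\mathbb S$ and all $x\in F(K_{\tau_j},u)$.

Given a chain with $t_0<a$, take as the $\tau_j$ the numbers $a$, $b$ and the times of the chain between them. Put $w_j=p(\tau_j)$. By (5), the chain function satisfies (13) as soon as $\kappa(b-t_0)<1/(mJ)$. By Lemma 2.2(i) and compactness, (13) persists in a neighborhood of this function. So $\mathcal V$ has dense interior, by Lemma 2.3.

Let $f$ belong to all the sets $\mathcal V$, satisfy (L), and have a unique minimizer $x_0$. Such functions form a residual set. Note that $f$ is strictly increasing along each ray from $x_0$, because $[x_0,x)\subset\{f<f(x)\}$.

Fix rationals $a<b$ with $a>\min f$, and put $d=\operatorname{dist}(x_0,\{f\ge a\})>0$. Let $O_m$ be the set of $e\in\mathbb S$ for which the half-line $x_0+[d,\infty)e$ meets one of the open balls with center $w_j$ and radius $1/(mJ)$. For large $m$,
$$\mathcal H^{n-1}(O_m)\le cJ(mJ)^{1-n}\le c/m,$$
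with $c$ independent of $m$. By Fatou's lemma, almost every $e$ has the property that, for each such pair $(a,b)$, it lies outside $O_m$ for infinitely many $m$.

Fix such an $e$ and any $\theta$. Suppose that $\partial^<(\theta\circ f)$ is nonempty throughout a nondegenerate segment of $x_0+(0,\infty)e$. By Baire's theorem, one of the closed sets $G_{m_0}(\theta\circ f,\{0\})$ contains a nondegenerate subsegment $I$. Choose rationals $a<b$ in $f(I)$, and then $m$ with $e\notin O_m$.

Let $x_j\in I$ satisfy $f(x_j)=\tau_j$. Let $u_j\in\mathbb S$ be the direction of a Plastria subgradient of $\theta\circ f$ at $x_j$ of norm at most $m_0$. Since $e\notin O_m$, we have $|x_j-w_j|\ge1/(mJ)$. Lemma 2.1(i) and (13) give
$$\theta(\tau_j)-\theta(\tau_{j-1})\le m_0\big(h_{\tau_j}(u_j)-h_{\tau_{j-1}}(u_j)\big)<\frac{m_0}{mJ}.$$
Summing over $j$, we get $\theta(b)-\theta(a)<m_0/m$ for arbitrarily large $m$. This is impossible.

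Thus the $G_\delta$ set where $\partial^<(\theta\circ f)$ is empty is dense in almost every ray from $x_0$. It is therefore dense in $\mathbb R^n$. Its image under the locally Lipschitz radial projection from $x_0$ has full measure in $\mathbb S$, so its dimension is at least $n-1$. □

**Remark 5.3** Theorems 3.7 and 5.2 concern typical functions of $\mathcal Q$, and we do not assert them for $\mathcal Q_\omega$. Their proofs choose $\kappa$ after the chain, whereas a prescribed modulus requires the opposite order. Theorems 3.4 and 4.1 hold in both spaces because estimate (7) does not involve the number of steps of the chain.
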